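\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cd}{\operatorname{Cd}}

\title{\bf Globally Optimal Discrete Coverage Control for Gossiping Robots with a Sharp Transient Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how $N$ robots can divide a connected weighted graph into territories using only pairwise ``gossip'' exchanges. The algorithm of Durham, Carli and Bullo converges to a pairwise-optimal partition, whose cost can be arbitrarily far from the minimum. We give a deterministic algorithm that converges in finite time to a globally optimal partition. It assumes integer weights, a schedule that selects every pair infinitely often, one token, and a constant number of registers per owned vertex. The cost never exceeds the initial cost plus the optimal cost plus a term corresponding to half of the longest edge. No algorithm that reaches an optimum can guarantee a smaller bound linear in these three quantities. Our time bound is exponential in $N$. When every pair is selected at bounded intervals, a variant with a weaker transient bound first comes within a factor $3+\varepsilon$ of the optimum in polynomial time. Finally, we show that robots which know and remember only their own territories cannot guarantee convergence to within any constant factor.
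\end{abstract}

\section{Introduction}

A team of robots that answers service requests in a building or on a road network usually divides the environment into territories, one for each robot. \emph{Coverage control} seeks territories, and positions inside them, that minimize the expected distance to a request. When communication is sporadic, territories can be changed only by two neighboring robots at a time. The team remains in service while it reorganizes, so the intermediate partitions matter as well as the last one.

This paper shows that such pairwise exchanges can take the team to a global minimum of the coverage cost on any connected graph. It also determines how much the cost may have to rise along the way.

Gossip versions of Lloyd's method~\cite{Lloyd} were introduced in~\cite{BCF}. Durham, Carli and Bullo~\cite{DCB} let each communicating pair divide its joint territory optimally, and proved finite-time convergence to a pairwise-optimal partition; see also~\cite{DCFB}. Later work obtained global guarantees with more coordination. Sadeghi, Asghar and Smith~\cite{SAS} reach a factor $5+\varepsilon$ by distributing single-swap local search, using token passing and an enlarged communication range. Iwase et al.~\cite{Iwase} reach a factor $2$ for a related maximization problem, extending work of Marden~\cite{Marden}, who also showed that purely local information limits efficiency. For a different coverage objective, log-linear learning gives optimality with high probability in the long run~\cite{YES}.

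Transitions between two given solutions have been studied separately. Akitaya et al.~\cite{Akitaya} join any two connected $N$-partitions by $6(N-1)$ pairwise exchanges, with no control of coverage cost. Van der Hoog et al.~\cite{Hoog} move one planar $k$-center solution to another along a matching, at most doubling the radius. Closest to our analysis is a lemma of Fan~\cite[Lemma~6.1]{Fan}. It passes from a center set $A$ to a center set $B$ while keeping each client $x$ within $2d(x,A)+d(x,B)$ of a center. Centers there jump freely, and there are no territories to maintain.

Our contributions are the following three. First, we prove that any two connected partitions are joined by polynomially many exchanges whose cost stays below the sum of the two end costs plus a resolution term. This is the main new ingredient. Second, we use it to strengthen the limit in the main theorem of~\cite{DCB} from pairwise optimality to global optimality, under a weaker condition on the schedule and with a bound on the entire transient. Our robots use a token and more memory than those of~\cite{DCB}, and our time bound is exponential in $N$. Third, we prove that some memory is necessary for robots with local information, and that the transient bound is the best linear one.

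Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:review} reviews the pairwise-optimal algorithm. Section~\ref{sec:algorithm} states the new algorithm and its properties, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:scale} treats time and memory, Section~\ref{sec:examples} proves the lower bounds, and Section~\ref{sec:conclusions} concludes.

We write $|A|$ for the size of a set, $a_+=\max\{a,0\}$, and $\phi(A)=\sum_{x\in A}\phi(x)$.

\section{Problem formulation}\label{sec:problem}

We use the setting of~\cite{DCB}. The environment is a connected undirected graph $G=(Q,E,w)$ with $Q=\{1,\dots,n\}$, positive edge lengths $w$, and positive vertex weights $\phi$. There are $N$ robots, with $2\le N\le n$. Let $d$ be the shortest-path distance in $G$, and $d_A$ the distance in the subgraph induced by $A\subset Q$.

\begin{definition}[Partitions and cost]
A \emph{partition} $p=\{p_1,\dots,p_N\}$ divides $Q$ into $N$ nonempty \emph{territories}, each inducing a connected subgraph. Its \emph{cost} is
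\[
\Hc(p)=\sum_{i=1}^N\ \min_{c\in p_i}\ \sum_{x\in p_i}\phi(x)\,d_{p_i}(x,c).
\]
The smallest vertex attaining the $i$th minimum is the \emph{centroid} of $p_i$, and $\Cd(p)$ is the set of centroids. The minimum cost is $\Hc^*$, and a partition attaining it is \emph{globally optimal}.
\end{definition}

The resolution of the environment enters through
\[
\delta=\phi(Q)\,\max_{e\in E}w(e).
\]
The expected distance to a request is $\Hc/\phi(Q)$. A cost of $\delta/2$ therefore amounts to half of the longest edge, or half a cell in an occupancy grid.

\begin{definition}[Exchanges]
Two territories are \emph{adjacent} if an edge joins them. An \emph{exchange} replaces two adjacent territories by two disjoint nonempty connected sets with the same union. Partitions $p$ and $q$ are \emph{joined below $B$} if a sequence of exchanges leads from $p$ to $q$ and all its partitions, including $p$ and $q$, have cost at most $B$. Here we disregard which robot holds which territory.
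\end{definition}

The reverse of an exchange is an exchange, so being joined below $B$ is symmetric and transitive.

For statements about algorithms we take $w$ and $\phi$ to be integers, which covers rational data after scaling. Robot $i$ knows its identifier $i$. For each vertex of its territory it holds a \emph{record} giving the vertex, its weight, and its incident edges with their lengths. It has no other initial knowledge of $G$ or $\phi$. A \emph{register} is additional memory holding an integer of $O(\log(n\delta))$ bits.

At each time $t=0,1,\dots$ a schedule selects a pair $\sigma(t)$ of robots. If their territories are adjacent, the two robots \emph{meet}: they may share information and perform one exchange, with records following their vertices. As in~\cite{DCB}, a meeting is a single error-free step and local computation takes no time.

\begin{definition}[Schedules]
A schedule is \emph{fair} if it selects every pair infinitely often. It is \emph{$\Delta$-persistent} if it selects every pair in every $\Delta$ consecutive steps.
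\end{definition}

An evolution $p(t)$ \emph{converges in finite time} if each robot's territory is eventually constant. Our goal is convergence to a globally optimal partition, with $\max_t\Hc(p(t))$ as small as can be guaranteed.

\section{Pairwise-optimal gossip graph coverage}\label{sec:review}

In the algorithm of~\cite{DCB}, two robots that meet perform a best exchange whenever it lowers the cost. A partition is \emph{pairwise-optimal} if no exchange lowers its cost. The schedule is required to be uniformly persistent (each pair recurs with bounded gaps) or randomly persistent (each pair has conditional probability bounded below at every step).

\begin{theorem}[Durham, Carli and Bullo~\cite{DCB}]\label{th:old}
Under a uniformly persistent schedule, this algorithm converges in finite time to a pairwise-optimal partition. Under a randomly persistent schedule it does so almost surely.
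\end{theorem}

Both kinds of schedule are fair, the second almost surely. The limit, however, can be poor. Take three robots on the path $1,2,3,4$ with unit edges and weights $(1,K,K,m)$, where $1<m<K$. The partition $\{1\},\{2\},\{3,4\}$ is pairwise-optimal and costs $m$, whereas $\Hc^*=1$.

A different rule of the same type cannot repair this. Call an algorithm \emph{memoryless} if the outcome of a meeting, or its distribution, depends only on the two identifiers and the records of the two territories.

\begin{proposition}[Memory is necessary]\label{prop:memory}
Fix an integer $\rho\ge2$ and a fair schedule for three robots on the four-vertex path with unit edges. No memoryless algorithm converges almost surely in finite time to a partition of cost less than $\rho\Hc^*$ for all vertex weights and initial partitions.
\end{proposition}

A globally convergent algorithm must therefore keep some extra state. The example shows that it must also let the cost rise.

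\section{Globally optimal gossip coverage algorithm}\label{sec:algorithm}

For a nonempty set $C\subset Q$ of \emph{centers}, let
\[
f(C)=\sum_{x\in Q}\phi(x)\,d(x,C).
\]
Let $F_C$ be a shortest-path forest rooted at $C$, chosen by Dijkstra's algorithm with a fixed rule for ties. Its trees form a Voronoi partition $V(C)$ into $|C|$ connected cells. For $|C|=N$ and any partition $p$,
\begin{equation}\label{eq:fH}
\Hc(V(C))\le f(C),\qquad f(\Cd(p))\le\Hc(p).
\end{equation}
Hence $\Hc^*=\min_{|C|=N}f(C)$.

The algorithm carries the current centers to optimal ones, one center at a time. The next three propositions describe how it starts, in which order the centers move, and how a move is realized by exchanges. They hold for arbitrary positive real $w$ and $\phi$.

\begin{proposition}[Starting]\label{prop:start}
Every partition $p$ is joined to $V(\Cd(p))$ below $\Hc(p)$ by at most $2n$ exchanges.
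\end{proposition}

\begin{proposition}[Order of departure]\label{prop:order}
Let $S,O\subset Q$ both have size $N$. One can number $S\setminus O=\{s_1,\dots,s_k\}$ and $O\setminus S=\{o_1,\dots,o_k\}$ so that the sets
\[
R_i=(S\cap O)\cup\{o_1,\dots,o_{i-1}\}\cup\{s_{i+1},\dots,s_k\}
\]
satisfy $f(R_i\cup\{y\})\le f(S)+f(O)$ for every $i$ and every vertex $y$ on a shortest path from $s_i$ to $o_i$.
\end{proposition}

The path of a moving center may run through other centers. This needs care, because every robot must keep a nonempty territory.

\begin{proposition}[Moving one center]\label{prop:move}
Let $|R|=N-1$. Let $y,z\notin R$ be distinct vertices joined by a simple path whose interior vertices, if any, belong to $R$. Then $V(R\cup\{y\})$ and $V(R\cup\{z\})$ are joined below
\[
\max\{f(R\cup\{y\}),\,f(R\cup\{z\})\}+\delta/2
\]
by at most $5n$ exchanges.
\end{proposition}

Together these give the following bound.

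\begin{theorem}[Cost of reconfiguration]\label{th:barrier}
For arbitrary positive $w$ and $\phi$, any two partitions $p$ and $q$ are joined below $\Hc(p)+\Hc(q)+\delta/2$ by at most $5Nn^2$ exchanges.
\end{theorem}

The robots coordinate through a token, initially held by robot $1$. A \emph{wait} is the time until the next selection of one particular adjacent pair.

\begin{proposition}[Execution by a token]\label{prop:token}
Consider a sequential program that uses $O(n)$ registers, can read $G$, $\phi$ and the owner of each vertex, and can order exchanges. The robots can execute it with $O(1)$ registers per owned vertex and $O(|E|)$ waits per instruction.
\end{proposition}

\medskip\hrule\smallskip
\centerline{\textbf{Globally Optimal Gossip Coverage Algorithm}}
\smallskip\hrule\smallskip
\noindent Starting from any partition $p(0)$, the robots use the token to execute the following program.
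\begin{enumerate}\itemsep0pt
\item Compute $S=\Cd(p(0))$.
\item Enumerate the $N$-subsets of $Q$ and keep a set $O$ that minimizes $f$.
\item Pass from $p(0)$ to $V(S)$ by Proposition~\ref{prop:start}.
\item Number $S\setminus O$ and $O\setminus S$ by Proposition~\ref{prop:order}.
\item For $i=1,\dots,k$, take a shortest path from $s_i$ to $o_i$ and list in order its vertices outside $R_i$. For each consecutive pair $y,z$ of the list, pass from $V(R_i\cup\{y\})$ to $V(R_i\cup\{z\})$ by Proposition~\ref{prop:move}.
\end{enumerate}
\hrule\medskip

\begin{remark}
The enumeration in step 2 and the use of a token are standard devices. Knowing an optimal set $O$ does not by itself give a bound on the transient; that is the work of steps 3--5.
\end{remark}

Our main result is the following.

\begin{theorem}[Global convergence under fair gossip]\label{th:main}
Let $G$ be connected, let $w$ and $\phi$ be positive integers, and let $p(0)$ be any partition. The algorithm above uses $O(1)$ registers per owned vertex, and under every fair schedule:
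\begin{enumerate}\itemsep0pt
\item[(i)] $p(t)$ converges in finite time to a globally optimal partition, after at most $5Nn^2$ exchanges;
\item[(ii)] at all times,
\[
\Hc(p(t))\le\Hc(p(0))+\Hc^*+\delta/2;
\]
\item[(iii)] if the schedule is $\Delta$-persistent, convergence takes at most $\Delta\,n^{N+O(1)}$ steps.
\end{enumerate}
\end{theorem}

A globally optimal partition is pairwise-optimal, so (i) contains the conclusion of Theorem~\ref{th:old} for both kinds of persistent schedule. The bound in (ii) is the best of its form, whatever memory or knowledge the robots have.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\alpha,\beta,\gamma\ge0$. Suppose that, for three robots on every unit-edge path with positive integer vertex weights, every partition $p$ is joined to some globally optimal partition below $\alpha\Hc(p)+\beta\Hc^*+\gamma\delta$. Then $\alpha\ge1$, $\alpha+\beta\ge2$ and $\gamma\ge1/2$. Consequently this bound is never smaller than $\Hc(p)+\Hc^*+\delta/2$.
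\end{proposition}

\section{Convergence proofs}\label{sec:proofs}

We begin with rooted forests. A \emph{$C$-forest} $F$ gives each vertex outside $C$ an adjacent parent, in such a way that following parents always leads to $C$. If $|C|=N$, its trees form a partition $[F]$. Given a positive length $\lambda(u,u')$ for each ordered pair of adjacent vertices, let $\lambda_F(x)$ be the length of the path from $x$ to its root. Using the roots as centers gives
\begin{equation}\label{eq:forest}
\Hc([F])\le\sum_{x\in Q}\phi(x)\,w_F(x).
\end{equation}
Changing the parent of one vertex either leaves $[F]$ unchanged or transfers a subtree to an adjacent tree. The latter is an exchange, since both trees keep their roots.

\begin{lemma}\label{lem:forest}
Any two $C$-forests $F,F'$ are connected by at most $2n$ parent changes, such that every intermediate $C$-forest $X$ satisfies either $\lambda_X\le\lambda_F$ at all vertices or $\lambda_X\le\lambda_{F'}$ at all vertices.
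\end{lemma}

\begin{proof}
Let $F^*$ be a shortest-path $C$-forest for $\lambda$. Starting from $F$, process the vertices outside $C$ in nondecreasing order of $\lambda_{F^*}$, giving each its parent in $F^*$. When $x$ is processed, its ancestors in $F^*$ are roots or have been processed. Its new root path is therefore its path in $F^*$, and no cycle is created. The depth of $x$ becomes the least possible, its descendants change depth by the same nonpositive amount, and other depths are unchanged. Do the same from $F'$, and run that sequence backwards.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:start}]
Let $S=\Cd(p)$. Let $F$ consist of a shortest-path tree of each territory, rooted at its centroid. Then $[F]=p$, and the right side of~\eqref{eq:forest} equals $\Hc(p)$. For $F_S$ it equals $f(S)\le\Hc(p)$. Apply Lemma~\ref{lem:forest} with $\lambda=w$.
\end{proof}

The order of departure comes from the dual variables of an assignment problem. We reassign the vertices gradually from $S$ to $O$. A center moves when the weight still assigned to its origin equals the weight already assigned to its destination.

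\begin{proof}[Proof of Proposition~\ref{prop:order}]
Match $S\setminus O$ to $O\setminus S$ with minimum total distance. Write the pairs as $(s_j,o_j)$ and put $\ell_j=d(s_j,o_j)$. By duality for the assignment problem~\cite{Kuhn}, there are numbers $a_j,b_j$ with
\begin{equation}\label{eq:dual}
b_{j'}-a_j\le d(s_j,o_{j'})\quad\text{for all }j,j',\qquad b_j-a_j=\ell_j.
\end{equation}

For each vertex $x$, fix a nearest vertex of $S$ and a nearest vertex of $O$. If either lies in $S\cap O$, then $d(x,R_i)\le d(x,S)+d(x,O)$ for every $i$. Let $Y$ be the set of all other vertices. It suffices to bound their contribution by $\sum_{x\in Y}\phi(x)(d(x,S)+d(x,O))$, and we may assume $Y\ne\emptyset$. For $x\in Y$, call the two chosen vertices $s_{g(x)}$ and $o_{h(x)}$, and define
\[
\theta(x)=a_{g(x)}+d(x,O).
\]
By~\eqref{eq:dual} and the triangle inequality,
\begin{equation}\label{eq:theta}
\theta(x)-a_{g(x)}=d(x,O),\qquad b_{h(x)}-\theta(x)\le d(x,S).
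\end{equation}

\emph{Choice of the order.} Divide $[0,\phi(Y)]$ into consecutive intervals, one of length $\phi(x)$ for each $x\in Y$, in nondecreasing order of $\theta$. For $m\in[0,\phi(Y)]$, let $\mu_m(x)$ and $\nu_m(x)$ be the lengths of the parts of the interval of $x$ to the left and to the right of $m$. Set
\[
A_j(m)=\sum_{g(x)=j}\nu_m(x),\qquad Z_j(m)=\sum_{h(x)=j}\mu_m(x).
\]
The function $A_j-Z_j$ is continuous and nonincreasing. It is nonnegative at $0$ and nonpositive at $\phi(Y)$, so it has a zero $m_j$. Renumber the pairs so that $m_1\le\dots\le m_k$.

\emph{Cost while center $i$ moves.} Fix $i$ and a vertex $y$ on a shortest path from $s_i$ to $o_i$. Put $C=R_i\cup\{y\}$, and evaluate $\mu,\nu,A_j,Z_j$ at $m=m_i$. Then
\begin{equation}\label{eq:signs}
A_j\le Z_j\ \text{ for }j\le i,\qquad A_j\ge Z_j\ \text{ for }j\ge i.
\end{equation}
Let $u_j=\ell_j$ for $j<i$, $u_i=d(s_i,y)$, and $u_j=0$ for $j>i$. For each $j$, the set $C$ contains a vertex at distance $u_j$ from $s_j$ and at distance $\ell_j-u_j$ from $o_j$. Thus, for $x\in Y$,
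\[
d(x,C)\le d(x,S)+u_{g(x)},\qquad d(x,C)\le d(x,O)+\ell_{h(x)}-u_{h(x)}.
\]
Multiply these inequalities by $\nu(x)$ and $\mu(x)$ respectively, and sum. By~\eqref{eq:signs} we have $A_ju_j+Z_j(\ell_j-u_j)=\ell_j\min\{A_j,Z_j\}$ for every $j$. Hence
\begin{equation}\label{eq:first}
\sum_{x\in Y}\phi(x)d(x,C)\le\sum_{x\in Y}\bigl(\nu(x)d(x,S)+\mu(x)d(x,O)\bigr)+\sum_j\ell_j\min\{A_j,Z_j\}.
\end{equation}

Let $\tau$ be the value of $\theta$ at a vertex whose interval contains $m_i$. Then $\nu(x)>0$ implies $\theta(x)\ge\tau$, and $\mu(x)>0$ implies $\theta(x)\le\tau$. Also $\ell_j=b_j-a_j\le(\tau-a_j)_++(b_j-\tau)_+$. Using~\eqref{eq:theta} in the last step,
\begin{align*}
\sum_j\ell_j\min\{A_j,Z_j\}
&\le\sum_j\bigl(A_j(\tau-a_j)_++Z_j(b_j-\tau)_+\bigr)\\
&=\sum_{x\in Y}\bigl(\nu(x)(\tau-a_{g(x)})_++\mu(x)(b_{h(x)}-\tau)_+\bigr)\\
&\le\sum_{x\in Y}\bigl(\nu(x)d(x,O)+\mu(x)d(x,S)\bigr).
\end{align*}
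Substituting in~\eqref{eq:first} and using $\mu+\nu=\phi$ completes the proof.
\end{proof}

To move a center, we work with $N+1$ Voronoi cells and let one robot hold two of them. Its cost is estimated as if it stood at the midpoint of an edge. The comparison of a point on an edge with the endpoints goes back to Hakimi~\cite{Hakimi}.

\begin{lemma}\label{lem:merge}
Let $|D|=N+1$, and let $v,v'\in D$ be adjacent. Let $M(v,v')$ be the partition obtained from $V(D)$ by merging the cells of $v$ and $v'$. Then $\Hc(M(v,v'))\le f(D)+\delta/2$. Moreover, $M(v,v')$ is joined to $V(D\setminus\{v\})$ below $f(D\setminus\{v\})+\delta/2$ by at most $2n$ exchanges.
\end{lemma}

\begin{proof}
Put $C=D\setminus\{v\}$ and $\omega=w(v,v')$. Change the lengths of the arcs entering $v'$ to
\[
\lambda(v,v')=\omega/2,\qquad \lambda(x,v')=w(x,v')+\omega/2\quad(x\ne v),
\]
and let $\lambda=w$ on all other arcs. For a $C$-forest $X$ define
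\[
J(X)=\phi(v')\,\omega/2+\sum_{x\in Q}\phi(x)\lambda_X(x).
\]

We claim that $\Hc([X])\le J(X)$. If the parent of $v$ is not $v'$, then $\lambda_X\ge w_X$ and~\eqref{eq:forest} applies. Otherwise, let $T$ be the tree rooted at $v'$. For $x\in T\setminus\{v'\}$, the average of the tree distances from $x$ to $v$ and to $v'$ equals $\lambda_X(x)$. For $x=v'$ this average is $\omega/2$. So one of $v,v'$ serves $T$ at a cost no larger than the contribution of $T$ to $J(X)$. On the other trees $\lambda_X=w_X$, and the claim follows.

Let $F$ be obtained from $F_D$ by making $v'$ the parent of $v$. This is a $C$-forest with $[F]=M(v,v')$. For every $x\ne v'$,
\[
\lambda_F(x)\le d(x,D)+\omega/2,\qquad \lambda_{F_C}(x)\le d(x,C)+\omega/2,
\]
and both depths vanish at $v'$. Therefore $J(F)\le f(D)+\delta/2$ and $J(F_C)\le f(C)+\delta/2$. The first inequality gives the first assertion. Since $f(D)\le f(C)$, Lemma~\ref{lem:forest} applied to $F$ and $F_C$ gives the second.
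\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:move}]
Let the path be $y=x_0,x_1,\dots,x_r=z$, and put $D=R\cup\{y,z\}$. All vertices of the path lie in $D$. Consider the sequence
\[
V(D\setminus\{z\}),\quad M(x_r,x_{r-1}),\quad M(x_{r-1},x_{r-2}),\quad\dots,\quad M(x_1,x_0),\quad V(D\setminus\{y\}).
\]
Lemma~\ref{lem:merge} joins its first two members, and also its last two, below the stated bound. Passing from $M(x_{j+1},x_j)$ to $M(x_j,x_{j-1})$ is one exchange, in which the cell of $x_j$ is handed to the owner of the cell of $x_{j-1}$. Each merged partition costs at most $f(D)+\delta/2$, which is within the bound. The number of exchanges is at most $4n+r-1\le5n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
Let $S=\Cd(p)$ and $O=\Cd(q)$. Proposition~\ref{prop:start} joins $p$ to $V(S)$ and $V(O)$ to $q$. Number the centers by Proposition~\ref{prop:order}. Each $R_i$ has $N-1$ elements and contains neither $s_i$ nor $o_i$. Cut a shortest path from $s_i$ to $o_i$ at its vertices outside $R_i$, and apply Proposition~\ref{prop:move} to each of the at most $n-1$ pieces. This joins $V(R_i\cup\{s_i\})$ to $V(R_i\cup\{o_i\})$ below $f(S)+f(O)+\delta/2$.

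Since $R_i\cup\{o_i\}=R_{i+1}\cup\{s_{i+1}\}$, these sequences concatenate and lead from $V(S)$ to $V(O)$. Now use~\eqref{eq:fH}. The number of exchanges is at most $4n+5nN(n-1)\le5Nn^2$.
\end{proof}

It remains to show that the robots can carry out the construction.

\begin{proof}[Proof of Proposition~\ref{prop:token}]
Store the registers of the program in the vertex records, a constant number in each. The token has $O(1)$ registers of its own and a cursor on a vertex, and it is held by the owner of that vertex. Inside a territory the cursor moves without communication. To cross an edge leaving the territory, the holder waits until it meets the owner of the other endpoint. Only the holder initiates exchanges, so the two robots remain adjacent during the wait.

To read or write an item, the cursor performs a complete depth-first search of $G$, trying every edge, and accesses the required record when it passes. The search takes at most $4|E|$ moves. In each record it needs a parent, a pointer to the next edge, and a bit that is toggled once per search to mark the visit. The first search also determines $n$ and $N$.

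To order an exchange between robots $i$ and $j$, the program first marks each vertex of $p_i\cup p_j$ with its new owner. During the next search the cursor crosses an edge between $p_i$ and $p_j$. At the first such meeting the two robots hand over the marked records. The search then continues unaffected, since its data travel with the records.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first check that the program uses $O(n)$ registers. Centroids, distances, values of $f$ and shortest-path forests are computed by Dijkstra's algorithm in that space. Step 2 stores only the current subset and the best one so far. The Hungarian method~\cite{Kuhn} finds the matching and integer dual variables with $O(N)$ further registers, recomputing distances when they are needed. The numbers $m_j$ can be taken to be half-integers, because $A_j-Z_j$ is piecewise linear with integer breakpoints, integer values there, and slopes in $\{0,-1,-2\}$. Each forest in Lemma~\ref{lem:forest} is determined by $F$ or $F'$, by $F^*$, and by a position in the processing order. Thus the exchanges can be generated one by one, in either direction, while storing $O(1)$ forests and one path.

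Step 2 takes $n^{N+O(1)}$ instructions, and the other steps take $n^{O(1)}$. Under a fair schedule every wait is finite, so the program terminates by Proposition~\ref{prop:token}. Under a $\Delta$-persistent schedule every wait is at most $\Delta$, which gives (iii).

The final partition is $V(O)$, and $\Hc(V(O))\le f(O)=\Hc^*$. As in the proof of Theorem~\ref{th:barrier}, there are at most $5Nn^2$ exchanges, and every cost is at most
\[
\max\{\Hc(p(0)),\ f(S)+f(O)+\delta/2\}\le\Hc(p(0))+\Hc^*+\delta/2.
\]
This proves (i) and (ii).
\end{proof}

\section{Scalability properties}\label{sec:scale}

Exact optimization is NP-hard: with unit lengths and weights, $\Hc^*=n-N$ if and only if $G$ has a dominating set of size $N$. In our algorithm only step 2 is slow, and it can be postponed until a good partition is in place.

We use the following result of Arya et al.~\cite{Arya}. Fix $\varepsilon>0$. Local search that swaps $O(1/\varepsilon)$ centers at a time, and accepts only relative improvements above a suitable inverse-polynomial threshold, stops in polynomial time at a set with $f\le(3+\varepsilon)\Hc^*$. Integer vertex weights are treated as coincident clients, which does not change the number of swaps to be tested. This search needs $O(n)$ registers.

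\begin{corollary}[A fast first stage]\label{cor:fast}
Fix $\varepsilon>0$. Under the assumptions of Theorem~\ref{th:main}, there is a deterministic algorithm with $O(1)$ registers per owned vertex that converges in finite time to a globally optimal partition and keeps $\Hc(p(t))\le2\Hc(p(0))+\delta/2$. Under a $\Delta$-persistent schedule there is a time $t_1\le\Delta\cdot\mathrm{poly}(n,\log\delta)$, with the polynomial depending on $\varepsilon$, such that
\[
\Hc(p(t_1))\le(3+\varepsilon)\Hc^*,\qquad \Hc(p(t))\le(4+\varepsilon)\Hc^*+\delta/2\quad\text{for all }t\ge t_1.
\]
\end{corollary}

\begin{proof}
Run the algorithm with step 2 replaced by local search started at $S$. The resulting set $O$ has $f(O)\le\min\{\Hc(p(0)),(3+\varepsilon)\Hc^*\}$. The robots reach $V(O)$ after polynomially many waits, at cost at most $f(S)+f(O)+\delta/2$ or $\Hc(p(0))$ throughout. Call this time $t_1$. Then run the original algorithm from $V(O)$ and apply Theorem~\ref{th:main}.
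\end{proof}

The factor $2$ cannot be reduced, by Proposition~\ref{prop:sharp} with $\beta=0$. If polynomially many registers per vertex are allowed, any deterministic polynomial-time $k$-median algorithm can replace local search, for example the $(1+2/e+\varepsilon)$-approximation announced in~\cite{OpenAI}.

At the other extreme, the registers attached to vertices can be dropped if running time is of no concern. The next result complements Proposition~\ref{prop:memory}.

\begin{proposition}[Constant memory per robot]\label{prop:constant}
Under the assumptions of Theorem~\ref{th:main}, suppose also that robot $1$ knows $N$. There is a randomized algorithm in which each robot keeps only its records and $O(1)$ registers between meetings, with the following properties. Under every fair schedule it converges almost surely in finite time to a globally optimal partition, and $\Hc(p(t))\le2\Hc(p(0))+\delta/2$ at all times.
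\end{proposition}

\begin{proof}
Let the cursor perform a simple random walk on $G$, so that it almost surely reaches any prescribed vertex or territory. The schedule affects only the timing of its moves. By visiting robots $1,\dots,N$ in turn, the token learns $n$, $\delta$ and the current cost, which it updates at every exchange. It then repeats the following round, in which $\Gamma$ denotes the cost at the start of the round.
\begin{enumerate}\itemsep0pt
\item[(a)] Each robot $i$, when visited, draws a uniformly random vertex $c_i\in Q$.
\item[(b)] Set $U=0$. For $x=1,\dots,n$, draw a random robot $i$, read $c_i$, and walk to $x$. Then walk until $c_i$ is reached, adding $\phi(x)w(e)$ to $U$ for each edge $e$ of this last walk. Abandon the round as soon as $U\ge\Gamma$.
\item[(c)] Keep walking until the cost is at most $U$. Whenever the cursor crosses a boundary, the two robots draw a uniformly random division of their union into two nonempty connected sets. They adopt it if the total cost stays at most $B=\Gamma+U+\delta/2$.
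\end{enumerate}
If stage (c) is reached, then $\Hc^*\le f(\{c_1,\dots,c_N\})\le U<\Gamma$. By Theorem~\ref{th:barrier} and the reversibility of exchanges, every partition visited in (c) is joined below $B$ to an optimal one. The walk follows any such sequence with positive probability, since a draw may also leave the partition unchanged. There are finitely many states, so (c) ends almost surely.

The value of $\Gamma$ never increases, so $B\le2\Hc(p(0))+\delta/2$. While $\Gamma>\Hc^*$, each round has probability bounded away from zero of drawing optimal centers, nearest-center assignments and shortest paths, which gives $U=\Hc^*$. Almost surely, then, some round starts with $\Gamma=\Hc^*$. From then on every round is abandoned and the partition is constant.
\end{proof}

\section{Worst-case examples}\label{sec:examples}

Both lower bounds use three robots on a path with two heavy vertices.

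\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take the unit-edge path with vertices labeled $0,1,\dots,3L$. Let
\[
\phi(0)=m,\qquad \phi(L)=\phi(2L)=K,\qquad \phi(3L)=m',\qquad 0<m<m'<K,
\]
and give all other vertices a small weight $\eta$. Rational weights are allowed, because scaling $\phi$ scales $\Hc$ and $\delta$ equally.

The four marked vertices divide the path into three sections, numbered $1,2,3$. A partition is determined by two cut edges. Its \emph{type} $(i,j)$ lists the sections containing the left and the right cut. As $\eta\to0$, type $(1,2)$ has cost tending to $m'L$, and type $(2,3)$ has cost tending to $mL$. Type $(2,2)$ costs at least $(m+m')L$. In all remaining types the vertices $L$ and $2L$ share a territory, so the cost is at least $KL$. For small $\eta$, all optimal partitions therefore have type $(2,3)$.

Start from a partition $p$ of type $(1,2)$. An exchange moves either the left cut or the right cut, and cannot move one past the other. So the first partition of a different type is not of type $(2,3)$, and it costs at least $\min\{K,m+m'\}L$.

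Take $K=m+m'$, let $\eta\to0$, and then let $L\to\infty$. Since $\delta/L\to0$, we obtain $m+m'\le\alpha m'+\beta m$. Letting $m\to0$ gives $\alpha\ge1$, and letting $m\to m'$ gives $\alpha+\beta\ge2$.

Next take $L=1$. Type $(2,2)$ does not occur, so $K\le\alpha m'+\beta m+\gamma(2K+m+m')$. Letting $K\to\infty$ gives $\gamma\ge1/2$. The last assertion follows from $\Hc(p)\ge\Hc^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Suppose such an algorithm exists. Use the path $1,2,3,4$ with weights $(m,K,K,m')$, where $m,m'\in\{1,\rho,\dots,\rho^{4096}\}$ and $K=\rho^{4097}$.

Let $\mathcal A(m)$ be the set of ordered pairs of robots which, holding $\{1,2\}$ and $\{3\}$, keep these territories with probability one when they meet. Let $\mathcal B(m')$ be the corresponding set for $\{3\}$ and $\{4\}$. As the algorithm is memoryless, $\mathcal A$ depends only on the first weight and $\mathcal B$ only on the last. There are six ordered pairs of robots, so $(\mathcal A(m),\mathcal B(m))$ takes at most $2^{12}=4096$ values. Hence two admissible weights $m<m'$ satisfy $\mathcal A(m)=\mathcal A(m')$ and $\mathcal B(m)=\mathcal B(m')$.

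For the weights $(m,K,K,m')$, the only partition of cost less than $\rho\Hc^*=\rho m$ is $\{1,2\},\{3\},\{4\}$. With positive probability the algorithm converges to it with some owners $i,j,k$, in that order. Both adjacent pairs meet infinitely often, so $(i,j)\in\mathcal A(m)$ and $(j,k)\in\mathcal B(m')$.

It follows that $(i,j)\in\mathcal A(m')$ and $(j,k)\in\mathcal B(m)$. The same partition, with the same owners, is therefore never left when the weights are $(m',K,K,m)$. Its cost is then $m'\ge\rho m=\rho\Hc^*$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

With a token and a constant number of registers per owned vertex, gossiping robots can reach a globally optimal partition under any fair schedule. The cost need never rise more than $\Hc^*+\delta/2$ above its initial value, and this is the best linear guarantee. Memoryless robots with local information cannot converge to within any fixed factor of the optimum.

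Our algorithms are sequential, and we have not tested them in simulation. We leave open whether many pairs can work in parallel under the same transient bound, and whether the polynomial-time stage of Corollary~\ref{cor:fast} can meet the sharper bound of Theorem~\ref{th:main}.

\end{document}
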